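# Detecting a Good Kernel Is Easier Than Learning with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many examples are needed to tell that a kernel carries information about the labels. Suppose the kernel admits a classifier of norm $B$ with non-trivial hinge loss. In the worst case, learning such a classifier takes order $B^2$ examples, and centered alignment needs as many to rise above its value on random labels. We give a polynomial-time test, based on a residual form of alignment, that needs only $O(B^{4/3}\log^{1/3}B)$ examples for every bounded kernel and every distribution. We prove that the exponent $4/3$ is optimal among all tests, even for separable data. The test extends to convex combinations of base kernels. We also prove two lower bounds that hold with unlimited unlabeled data. First, detection needs $B^{1+c}$ labels for some $c>0$, so the square-root savings known for least squares do not extend to large margins. Second, telling a nearly perfect kernel from one whose classifiers are all near chance needs $\Omega(B^2/\log B)$ labels.

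## 1. Introduction

A two-stage method for learning kernels first scores candidate kernels and then trains a predictor with the kernel selected. The best-known score is kernel-target alignment (Cristianini et al., 2001), in the centered form of Cortes, Mohri and Rostamizadeh (2012). These authors proved that centered alignment concentrates and that a large alignment implies the existence of an accurate predictor. They noted that they had no converse. They also raised the possibility of using instead the margin-based notion of quality of Balcan and Blum (2006), if it could be evaluated from samples.

We study what any score can reveal about that notion of quality. Call a kernel *good* if a function of norm at most $B$ in its reproducing kernel Hilbert space (RKHS) has hinge loss noticeably below that of the best constant. A score can be asked to perform two tasks.

- **Detection:** accept good kernels, and reject kernels whose features are independent of the label.
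- **Certification:** accept kernels with very small hinge loss, and reject kernels whose classifiers all have error close to $1/2$.

Training and validating a support vector machine solves both tasks with $O(B^2)$ examples (Bartlett and Mendelson, 2002). With $o(B^2)$ examples no learner has a constant advantage over chance in the worst case, as $\lfloor B^2\rfloor$ orthonormal points with random labels show. The question is whether a kernel can be judged sooner. Our answers, for one kernel and constant accuracy, are as follows.

| Task | Input distribution | Labels needed | Labels sufficient |
|---|---|---|---|
| Detection | unknown | $\Omega(B^{4/3})$, Theorem 6 | $O(B^{4/3}\log^{1/3}B)$, Theorem 4 |
| Detection | known | $B^{1+c}$, Theorem 7 | $O(B^{4/3}\log^{1/3}B)$, Theorem 4 |
| Certification | known or unknown | $\Omega(B^2/\log B)$, Theorem 8 | $O(B^2)$, by training |

The first row is the main result. It assumes nothing about the spectrum of the kernel or the smoothness of the distribution. To our knowledge, no bound below $B^2$ was known in this generality.

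Unnormalized centered alignment is the Hilbert–Schmidt independence criterion of Gretton et al. (2005). Whitening such statistics by a regularized covariance goes back to Harchaoui et al. (2007). Balasubramanian et al. (2021) and Hagrass et al. (2024) proved regularized tests minimax optimal under smoothness and eigenvalue conditions. On a domain of $n$ symbols, two-sample testing takes $\Theta(n^{2/3})$ examples (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). This corresponds to the identity kernel with $n=B^2$, and our whitening step is an operator version of the flattening of Diakonikolas and Kane (2016). Tests that evaluate a mean embedding at chosen points appear in Chwialkowski et al. (2015).

The new difficulty is that a good classifier can take values as large as $B$ on rare points. These inflate its variance, and whitening then suppresses the informative direction. We show that whenever this happens, the whitened mean embedding is large at some individual point, which a second statistic detects.

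In learning theory, detection is a form of refutation (Kothari and Livni, 2018), and certification is a form of property testing. About $\sqrt d$ examples suffice to test $d$-dimensional halfspaces under the Gaussian distribution (Balcan et al., 2012). The same holds for estimating least-squares risk when the covariance is known (Dicker, 2014; Kong and Valiant, 2018). Distribution-free testing of halfspaces takes $\Theta(d)$ examples (Chen et al., 2026), following near-linear lower bounds by Blais et al. (2021) and Chen and Patel (2022). Those lower bounds hide information in the input distribution, whereas Theorems 7 and 8 use a fixed, known one.

Section 2 gives definitions and examples, Section 3 describes the test, and Section 4 proves the guarantees and lower bounds. Three supporting lemmas are in the appendices.

## 2. Definitions

### 2.1 Good kernels and centered alignment

Examples $(x,y)$ are drawn independently, with $y\in\{-1,+1\}$. Every kernel $K$ is positive semi-definite, satisfies $K(x,x)\le1$, and has a separable RKHS with feature map $\Phi$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The error of a real-valued function $g$ is $\frac12-\frac12\mathrm E[y\operatorname{sgn}g(x)]$. The best constant function has hinge loss $1-|\mathrm Ey|$, which motivates the following hinge-loss version of the definition of Balcan and Blum (2006).

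**Definition 1.** Let $B\ge1$ and $0<\epsilon\le1$. A kernel $K$ is *$(B,\epsilon)$-good* if there are $h$ with $\|h\|_K\le B$ and $a\in\mathbb R$ such that
$$\mathrm E\big(1-y(h(x)+a)\big)_+\le 1-|\mathrm Ey|-\epsilon .$$

Balanced classes separated with margin $1/B$ give $\epsilon=1$.

Let $\Phi_c=\Phi-\mathrm E\Phi$, let $K_c$ be its kernel, and let $C=\mathrm E[\Phi_c\Phi_c^\top]$. When $\mathrm Ey=0$, the centered alignment of $K$ with the labels is
$$\rho(K)=\frac{\mathrm E[yy'K_c(x,x')]}{\sqrt{\mathrm E[K_c(x,x')^2]}} .$$
This quantity is scale invariant. For $\lambda>0$, the *whitened kernel* is
$$K^\lambda(x,x')=\langle\Phi_c(x),(C+\lambda I)^{-1}\Phi_c(x')\rangle .$$

### 2.2 Good kernels with small alignment

In both examples the kernel is linear, and $y$ and $\sigma$ are independent uniform signs.

First let $x=(\sigma/2,\,y/B)$ with $B\ge2$. The kernel is $(B,1)$-good, but $\rho(K)\le4/B^2$. If $m\to\infty$ with $m=o(B^2)$, then $m$ times the empirical centered alignment converges in law to $\chi^2_1$. The limit for independent labels is the same.

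Whitening repairs that example but not the next. Let $x=\frac12(\sigma e_i+ye_1/d)$, with $i$ uniform on $\{1,\dots,d\}$. The function $h(x)=2d\,x_1$ has hinge loss $1/2$, so the kernel is $(B,1/2)$-good with $B=2d$. All $d$ eigenvalues of $C$ are at least $1/(4d)$, and $\|\mathrm E[yx]\|^2=1/(4d^2)$. Hence $\rho(K^\lambda)\le d^{-3/2}=(B/2)^{-3/2}$ for every $\lambda$.

## 3. Algorithm

We describe the test for base kernels $K_1,\dots,K_p$ and their convex combinations $K_\mu=\sum_b\mu_bK_b$. A single kernel is the case $p=1$. Let $\Phi=p^{-1/2}(\Phi_1,\dots,\Phi_p)$ be the feature map of the uniform combination, and let $P_b$ project onto its $b$th block.

### 3.1 Centering by pairs

From two independent examples, form
$$z=\tfrac14(y-y')\big(\Phi(x)-\Phi(x')\big),\qquad \beta=\mathrm Ez,\qquad \Sigma=\mathrm E[zz^\top].$$
Then $\|z\|\le1$, $\|P_bz\|^2\le1/p$ and $\beta=\frac12\operatorname{Cov}(y,\Phi(x))$. In particular, $\beta=0$ when the label is independent of the features. The next lemma is the only consequence of goodness that the test uses.

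**Lemma 2.** If some $K_\mu$ is $(B,\epsilon)$-good, there is a vector $w$ such that, with $q=\langle w,z\rangle$,
$$\sum_b\|P_bw\|\le B\sqrt p,\qquad \mathrm Eq\ge\frac\epsilon2,\qquad \mathrm E|q|\le\frac3\epsilon\,\mathrm Eq .$$

**Proof.** Take $h,a$ from Definition 1. The standard description of the RKHS of a sum gives $h=\sum_bh_b$ with $\sum_b\|h_b\|_{K_b}^2/\mu_b\le B^2$, where $h_b=0$ if $\mu_b=0$. By Cauchy–Schwarz, $\sum_b\|h_b\|_{K_b}\le B$. Set $w=\sqrt p\,(h_1,\dots,h_p)$, so that $\langle w,\Phi(x)\rangle=h(x)$.

Let $\pi\le1/2$ be the probability of the rarer class, and let $L_\pm$ be the expected hinge losses of $g=h+a$ on the two classes. Goodness implies $\pi(L_++L_-)\le2\pi-\epsilon$.

If $y=y'$, then $q=0$. Otherwise $q=\frac12(yg(x)+y'g(x'))$, which is at least $1$ minus the average of the two hinge losses. Therefore
$$\mathrm Eq\ge2\pi(1-\pi)\Big(1-\frac{L_++L_-}2\Big)\ge\frac\epsilon2,\qquad \mathrm Eq_-\le2\pi(1-\pi)\frac{L_++L_-}2\le\frac12 .$$
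Finally, $\mathrm E|q|\le\mathrm Eq+1\le(3/\epsilon)\mathrm Eq$. ∎

### 3.2 The residual alignment test

The test takes a batch size $m\ge2$ and the parameter $\epsilon$. Set
$$\kappa=\frac{\epsilon}{300},\qquad \lambda=\frac{16\log(20m)}{\kappa^2},\qquad s=\sqrt{\frac{m\lambda}p},\qquad r=\lceil4\log(100p)\rceil .$$

1. Draw $z_1,\dots,z_m$. Let $S=\sum_iz_iz_i^\top$, $A=S+\lambda I$ and $R=\lambda A^{-1}=I-SA^{-1}$.
2. Draw $r$ fresh batches of size $m$. For each batch $z_1',\dots,z_m'$ and each $b$, compute
$$U_b=\sum_{j\ne l}\langle P_bRz_j',\,P_bRz_l'\rangle .$$
3. On the first fresh batch, compute $T_i=\sum_j\langle z_i,A^{-1}z_j'\rangle$ for $i=1,\dots,m$.
4. Accept if $\max_i|T_i|>\kappa$, or if there is a $b$ with $U_b>25s$ on more than half of the batches.

The vector $Rz$ is the residual of $z$ after ridge regression on $z_1,\dots,z_m$. Up to scale, $U_b$ estimates the unnormalized centered alignment of the kernel with features $P_bR\Phi$. Each $T_i$ estimates the covariance between the label and a single function.

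Let $\mathbf G$ be the Gram matrix of the $z_i$. The numbers $\langle z_i,A^{-1}z\rangle$ are the entries of $(\mathbf G+\lambda\mathbf I)^{-1}(\langle z_i,z\rangle)_i$. The test therefore needs only kernel evaluations and $O(rpm^3)$ arithmetic operations. It uses $2m(r+1)$ examples.

## 4. Theoretical results

### 4.1 A form of alignment is necessary

We begin with the population statement behind the test. For a point $x_0$, define the rank-one kernel $K^\lambda_{x_0}(x,x')=K^\lambda(x_0,x)K^\lambda(x_0,x')$. Neither $K^\lambda$ nor $K^\lambda_{x_0}$ depends on the labels.

**Theorem 3.** Let $\mathrm Ey=0$, let $K$ be $(B,\epsilon)$-good, and let $\lambda=B^{-4/3}$. Then $K^\lambda$ or one of the kernels $K^\lambda_{x_0}$ has centered alignment at least $\epsilon^2B^{-4/3}/36$.

**Proof.** Let $g=h+a$ be as in Definition 1. Then $\mathrm E[yg]\ge\epsilon$ and $\mathrm E|g|\le\mathrm E[yg]+2\le(3/\epsilon)\mathrm E[yg]$. Put $v=(C+\lambda I)^{-1}\mathrm E[y\Phi_c]$ and $t(x)=\langle v,\Phi_c(x)\rangle$. Since $\mathrm Et=\mathrm Ey=0$,
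$$\lambda\langle h,v\rangle=\mathrm E[yg]-\mathrm E[tg].$$

Suppose that $|t|\le\epsilon/6$ everywhere. Then $\lambda\langle h,v\rangle\ge\epsilon/2$, so
$$\mathrm E[yy'K^\lambda]=\langle v,(C+\lambda I)v\rangle\ge\lambda\|v\|^2\ge\frac{\epsilon^2}{4\lambda B^2}.$$
If $c_i$ are the eigenvalues of $C$, then $\mathrm E[(K^\lambda)^2]=\sum_ic_i^2/(c_i+\lambda)^2\le1/(4\lambda)$. Thus $\rho(K^\lambda)\ge\epsilon^2/(2\sqrt\lambda B^2)=\epsilon^2B^{-4/3}/2$.

Otherwise choose $x_0$ with $|t(x_0)|>\epsilon/6$, and let $f=K^\lambda(x_0,\cdot)$. Then $\mathrm Ef=0$, $\mathrm E[yf]=t(x_0)$, and $\mathrm Ef^2\le\|\Phi_c(x_0)\|^2/(4\lambda)\le1/\lambda$. Hence $\rho(K^\lambda_{x_0})=t(x_0)^2/\mathrm Ef^2\ge\lambda\epsilon^2/36$. ∎

The second example of Section 2.2 shows that the rank-one kernels cannot be omitted.

### 4.2 Guarantee for the test

**Theorem 4 (detection).** There is an absolute constant $C_0$ with the following property. Let $\ell=\log(2Bp/\epsilon)$ and
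$$m\ge\frac{C_0}{\epsilon^2}\Big(B^{4/3}(p\ell)^{1/3}+B(p\ell)^{1/2}\Big).$$
For all base kernels and all distributions:

1. If $\operatorname{Cov}(y,\Phi(x))=0$, the test accepts with probability at most $0.1$.
2. If some convex combination $K_\mu$ is $(B,\epsilon)$-good, it accepts with probability at least $0.9$.

For fixed $p$ and $\epsilon$, the number of examples is $O(B^{4/3}\log^{1/3}B)$. For fixed $\epsilon$ and $\alpha>0$, it remains polynomially below $B^2$ whenever $p\le B^{2-\alpha}$.

**Proof.** By Lemma 9, with probability at least $1-1/200$ the first sample satisfies
$$m\Sigma\preceq3A. \tag{1}$$
Fix such a sample. The expectations below are over the fresh batches.

*The statistics $T_i$.* Let $t_i=\mathrm ET_i=m\langle z_i,A^{-1}\beta\rangle$. Each summand of $T_i$ has absolute value at most $1/\lambda$. By (1), $\operatorname{Var}T_i\le3\langle z_i,A^{-1}z_i\rangle\le3/\lambda$. Bernstein's inequality gives
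$$\Pr\big[\max_i|T_i-t_i|\ge\kappa\big]\le2m\,e^{-\lambda\kappa^2/8}\le1/200. \tag{2}$$

*The statistics $U_b$.* Let $\Gamma_b=P_bR\Sigma RP_b$. By (1), $\|\Gamma_b\|\le(3\lambda^2/m)\|A^{-1}\|\le3\lambda/m$. Using (1) and $SA^{-1}S\preceq S$,
$$\mathrm E\|P_bSA^{-1}z\|^2\le\frac3m\operatorname{Tr}(P_bSA^{-1}SP_b)\le\frac3m\operatorname{Tr}(P_bSP_b)\le\frac3p .$$
Since $R=I-SA^{-1}$, it follows that $\operatorname{Tr}\Gamma_b\le2(1/p+3/p)=8/p$.

We have $\mathrm EU_b=m(m-1)\|P_bR\beta\|^2$. Splitting $U_b-\mathrm EU_b$ into its uncorrelated linear and quadratic parts yields
$$\operatorname{Var}U_b\le4m\|\Gamma_b\|\,\mathrm EU_b+2m^2\|\Gamma_b\|\operatorname{Tr}\Gamma_b\le12\lambda\,\mathrm EU_b+48s^2 .$$
By Chebyshev's inequality, $\Pr[U_b>25s]\le1/8$ if $\beta=0$. Likewise, $\Pr[U_b\le25s]\le1/8$ if
$$\mathrm EU_b\ge\max(50s,\,1000\lambda). \tag{3}$$
In either case, Hoeffding's inequality shows that the majority vote for $b$ is wrong with probability at most $e^{-r/4}\le1/(100p)$. Together with (2), this proves part 1.

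*Good kernels.* Take $w$ from Lemma 2 and let $q_i=\langle w,z_i\rangle$. By Markov's inequality, except with probability $1/25$, the first sample also satisfies
$$\sum_i|q_i|\le25m\,\mathrm E|q|\le\frac{75m}\epsilon\,\mathrm Eq .$$
If some $|t_i|>2\kappa$, the test accepts except with the probability in (2).

Suppose instead that all $|t_i|\le2\kappa$. The identity $mR\beta=m\beta-\sum_it_iz_i$ gives
$$\langle w,R\beta\rangle\ge\mathrm Eq-\frac{2\kappa}m\sum_i|q_i|\ge\frac12\mathrm Eq\ge\frac\epsilon4 .$$
Since $\sum_b\|P_bw\|\le B\sqrt p$, some $b$ has $\|P_bR\beta\|\ge\epsilon/(4B\sqrt p)$. For this $b$,
$$\mathrm EU_b\ge\frac{m^2\epsilon^2}{32B^2p}.$$
Thus (3) holds when
$$m^{3/2}\ge\frac{1600B^2\sqrt{p\lambda}}{\epsilon^2}\qquad\text{and}\qquad m^2\ge\frac{32000B^2p\lambda}{\epsilon^2}.$$
As $\lambda=O(\epsilon^{-2}\log m)$, both follow from the assumption on $m$ for large enough $C_0$. The total failure probability is at most $1/200+1/25+1/100<0.1$. ∎

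Running the one-kernel test on each base kernel, with a majority vote over $O(\log(2p/\delta))$ independent repetitions, gives a first stage for learning kernels. The same examples serve all the kernels.

**Corollary 5 (screening).** Fix $\epsilon$. From $O(B^{4/3}\log^{1/3}(2B)\log(2p/\delta))$ examples one can select a subset of the base kernels in polynomial time. With probability at least $1-\delta$, it contains every $(B,\epsilon)$-good base kernel and no kernel whose features are independent of the label.

If $k$ kernels survive and one is $(B,\epsilon)$-good, their uniform combination is $(B\sqrt k,\epsilon)$-good. Without screening, the corresponding norm bound is $B\sqrt p$.

### 4.3 Optimality of the exponent

**Theorem 6.** Let $B\ge2$ and let $K$ be the linear kernel on the unit ball of $\ell_2$. Consider a test that uses $m$ examples with balanced labels. Suppose it rejects with probability at least $0.9$ when $y$ is independent of $x$. Suppose also that it accepts with probability at least $0.9$ when the classes are separable with margin $1/B$. Then $m\ge B^{4/3}/7$.

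The construction hides a direction in which the data are almost flat. Chen and Patel (2022) use this device for halfspaces without a margin.

**Proof.** Let $d=2m+10$ and draw $u$ uniformly from the unit sphere of $\mathbb R^d$. Given $u$, let $y$ be a uniform sign, let $g\sim N(0,I-uu^\top)$ be independent of $y$, and put
$$x=\frac g{2\sqrt d}+\gamma yu,\qquad\gamma\in\{0,1/B\}.$$
For $\gamma=0$ the label is independent of $x$. For $\gamma=1/B$ we have $y\langle Bu,x\rangle=1$.

Conditioning on $\|g\|^2\le3d$ places $x$ in the unit ball and preserves both properties. It changes the law of each sample by at most $m(3e^{-2})^{d/2}\le0.005$ in total variation. We may therefore compare the unconditioned laws.

Let $Z$ have columns $y_jx_j$. It is independent of the labels, and its law is invariant under orthogonal transformations of $\mathbb R^d$. Thus $Z^\top Z$ is sufficient for $\gamma$. After a fixed rotation of $\mathbb R^m$, the matrix $4dZ^\top Z$ has the law of
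$$W+4dm\gamma^2e_1e_1^\top,$$
where $W$ is an $m\times m$ standard Wishart matrix with $d-1$ degrees of freedom.

The Schur complement of the lower right block of $W$ has law $\chi^2_{d-m}$ and is independent of all entries other than $W_{11}$. Indeed, it is the squared distance from one Gaussian vector to the span of the other $m-1$. Changing $\gamma$ shifts only this variable, by $4dm/B^2$.

Its density is unimodal and, by Stirling's formula, at most $1/(2\sqrt{\pi m})$. Shifting a unimodal density changes it in total variation by at most the shift times its maximum. Since $d\le12m$, the two laws are within $14m^{3/2}/B^2$. A successful test requires $14m^{3/2}/B^2+0.01\ge0.8$, which gives $m\ge B^{4/3}/7$. ∎

### 4.4 Detection with a known input distribution

For least squares and for discrete two-sample testing, knowing the input distribution reduces the cost of detection to the square root of the cost of learning. That would suggest $O(B)$ labels here. This is false by a polynomial factor.

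**Theorem 7.** There is an absolute constant $c>0$ with the following property. For every $\epsilon\in(0,1)$ and all large $B$, there are a kernel, an input distribution and a random labeling such that:

1. The kernel is $(B,1-\epsilon)$-good for every realization of the labeling.
2. A sample of size at most $B^{1+c}$ is within total variation $0.1$ of a sample with independent uniform labels.

**Proof.** Lemma 10 provides a dimension $k$ and a polynomial $P(t)=\sum_jc_jt^j$ with $\sum_j|c_j|=1$. For independent uniform $u,u',v$ on the unit sphere of $\mathbb R^k$, write $f_u(v)=\operatorname{sgn}P(\langle u,v\rangle)$ and define
$$G=\exp\mathrm E\log|P(\langle u,v\rangle)|,\qquad \tau^2=\mathrm E_{u,u'}\big(\mathrm E_vf_u(v)f_{u'}(v)\big)^2. \tag{4}$$
The lemma guarantees $\mathrm E_vf_u=0$ and $0<\tau<G$. Fix $G_1\in(\tau,G)$.

Let $\phi(v)=(\sqrt{|c_j|}\,v^{\otimes j})_j$. It has unit norm, and $v\mapsto P(\langle u,v\rangle)$ is a unit-norm linear function of $\phi(v)$. For an integer $n$, let $D=\lceil\tau^{-2n}\rceil$. The input is $x=(a,v_1,\dots,v_n)$, with $a$ uniform on $\{1,\dots,D\}$ and the $v_i$ uniform on the sphere, all independent. Its feature vector is $e_a\otimes\phi(v_1)\otimes\dots\otimes\phi(v_n)$.

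Draw independent uniform signs $\sigma_a$ and unit vectors $u_{a,i}$. Label $x$ by the sign of
$$h(x)=G_1^{-n}\sigma_a\prod_{i=1}^nP(\langle u_{a,i},v_i\rangle).$$
The labels are balanced and $\|h\|\le\sqrt2(\tau G_1)^{-n}$. The hinge loss is at most $\Pr[|h(x)|<1]$. This probability does not depend on the labeling, and it tends to zero with $n$ by the law of large numbers.

For two independent labelings $f,f'$, we have $\mathrm E_x[ff']=D^{-1}\sum_aX_a$. The $X_a$ are independent and symmetric, with $|X_a|\le1$ and $\mathrm EX_a^2=\tau^{2n}$. For $m\le\tau^{-2n}/10$, the $\chi^2$ divergence from uniform labels therefore satisfies
$$1+\chi^2=\mathrm E\Big(1+\frac1D\sum_aX_a\Big)^m\le\big(\mathrm E\cosh(mX_1/D)\big)^D\le e^{m^2\tau^{2n}/D}\le e^{0.01}.$$
The total variation is at most $\frac12\sqrt{\chi^2}<0.1$.

Take the largest $n$ with $\sqrt2(\tau G_1)^{-n}\le B$. Then $\tau^{-2n}=\Omega(B^\theta)$, where $\theta=2\log\tau/\log(\tau G_1)>1$. Any $c\in(0,\theta-1)$ works. ∎

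### 4.5 Certification

Passing the test shows that a kernel carries information about the labels. The next result shows that no procedure can also guarantee a useful classifier unless it has nearly enough data to train one.

**Theorem 8.** For every $\epsilon\in(0,1/4)$ there is $c>0$ with the following property. For all large $B$ there are a kernel, an input distribution, and two families of conditional label distributions such that:

1. In the first family, some $h$ with $\|h\|\le B$ has hinge loss at most $\epsilon$.
2. In the second, every $h+a$ has error at least $1/2-\epsilon$, for all $h$ in the RKHS and all $a\in\mathbb R$.
3. Any procedure using at most $cB^2/\log B$ labeled examples misidentifies the family with probability at least $1/2-o(1)$ on some member.

The proof combines moment matching (Lepski et al., 1999) with feature noise that disturbs dense classifiers but spares sparse ones. Halfspaces with moment-matched random weights were used for monotonicity testing by Chen et al. (2015).

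**Proof.** Set
$$\delta=\epsilon/4,\qquad k=\lceil16\delta^{-2}\log(1/\delta)\rceil,\qquad\alpha=4/\delta^2,\qquad r_0^2=(1+\alpha^2k)/\delta .$$
Choose $M\ge32/\delta^2$ so that $3\alpha k/\sqrt M\le\delta^2$. Let $n=\lfloor\delta^2B^2/(2r_0^2)\rfloor$ and $L=\lceil\log n\rceil$. For $V\in\mathbb R^n$, define
$$x=g+\alpha\sqrt n\sum_{l=1}^k\xi_le_{i_l},\qquad Y=\frac{\langle V,g\rangle}{\sqrt n}+\delta^2\xi_0,\qquad y=\operatorname{sgn}Y .$$
Here $g\sim N(0,I_n)$, the $\xi_l$ are standard normal, and the $i_l$ are uniform indices, all independent.

The feature map is $\Phi(x)=x/\max(\|x\|,r_0\sqrt n)$. The law of $x$ does not depend on $V$, and $\Pr[\|x\|>r_0\sqrt n]\le\delta$ by Markov's inequality.

Draw the coordinates of $V$ independently from the law $\nu_1$ or $\nu_2$ of Lemma 11. They are bounded by $ML$, so by Hoeffding's inequality the following hold with probability $1-o(1)$:
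$$\nu_1:\quad n/2\le\|V\|^2\le2n,\quad\|V\|_1\le\frac{3n}{\sqrt M};\qquad\qquad\nu_2:\quad\|V\|^2\ge n,\quad\sum_{i:|V_i|>1}V_i^2\le\frac{8n}M .$$
These conditions define the two families.

*First family.* Take $h=\langle r_0V/\delta,\Phi\rangle$, which has norm at most $B$. Let $t=y\langle V,x\rangle/(\delta\sqrt n)$. Then $yh(x)$ equals $t$ times a factor in $(0,1]$, and this factor is $1$ except with probability $\delta$. So the hinge loss of $h$ is at most $\mathrm E(1-t)_++\delta$. Moreover,
$$t\ge\frac{|Y|}\delta-\delta|\xi_0|-\frac\alpha\delta\sum_{l=1}^k|\xi_lV_{i_l}| .$$
The density of $Y$ is at most $1$, so $\mathrm E(1-|Y|/\delta)_+\le\delta$. Each of the two subtracted terms has mean at most $\delta$. The hinge loss is therefore at most $4\delta=\epsilon$.

*Second family.* Fix $w$ with $\|w\|^2=n$. Given the indices $i_l$, the variables $Y$ and $\langle w,x\rangle$ are jointly Gaussian. Their correlation has absolute value at most
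$$\frac{|\langle V,w\rangle|}{\|V\|\sqrt{n+\alpha^2n\sum_lw_{i_l}^2}} . \tag{5}$$
If $|\langle V,w\rangle|\le\delta n$, this is at most $\delta$.

Otherwise, $\delta n<\|w\|_1+n\sqrt{8/M}$, so $\|w\|_1\ge\delta n/2$. By Cauchy–Schwarz, at least $\delta^2n/16$ coordinates then satisfy $|w_i|\ge\delta/4$. Some $i_l$ is such a coordinate with probability at least $1-\delta$, and then (5) is at most $4/(\alpha\delta)=\delta$.

For a jointly Gaussian pair, the correlation of any two functions of its coordinates is bounded in absolute value by that of the pair (Gebelein, 1941). Hence $|\mathrm E[y\operatorname{sgn}(\langle w,x\rangle+a)]|\le2\delta$ for every $a$. Constant functions have error $1/2$, so every affine function has error at least $1/2-\delta$. Each $h+a$ agrees with an affine function outside a set of probability $\delta$. Its error is thus at least $1/2-2\delta\ge 1/2-\epsilon$.

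*Indistinguishability.* Let $m=\lfloor c'n/\log n\rfloor$ for a small $c'=c'(\epsilon)$. Reveal $x_j$, $g_j$ and $Y_j$ for all $m$ examples. With probability $1-o(1)$, every coordinate $i$ satisfies
$$\omega_i^2:=\frac{\sum_jg_{ji}^2}{n\delta^4}\le\frac{2m}{n\delta^4}\le\frac{2}{e^3M^2L}.$$
Condition on such inputs, and change the law of $V$ from $\nu_1^{\otimes n}$ to $\nu_2^{\otimes n}$ one coordinate at a time. When $V_i$ is changed, reveal all the other coordinates as well. A sufficient statistic is then $\omega_iV_i+N(0,1)$.

Relative to $N(0,1)$, this statistic has density $\sum_j\omega_i^j\,\mathrm E[V_i^j]\,\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal, with squared norms $j!$. Since the first $2L$ moments agree, the squared $L^2$ distance between the two densities is at most
$$4\sum_{j>2L}\frac{(\omega_iML)^{2j}}{j!}\le4\sum_{j>2L}\Big(\frac{e\,\omega_i^2M^2L}2\Big)^j\le4\sum_{j>2L}e^{-2j}\le n^{-4}.$$
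Summing over the $n$ changes bounds the total variation by $1/n+o(1)$. Since $n=\Theta(B^2)$, part 3 follows. ∎

## 5. Conclusion

Every good kernel leaves a trace that a suitable form of alignment can find long before a classifier can be learned. Up to a factor $\log^{1/3}B$, the worst-case number of examples needed is $B^{4/3}$, and a polynomial-time test attains it. Guaranteeing that a kernel contains a useful classifier costs almost as much as training, even with unlimited unlabeled data.

Several questions remain. We have not closed the logarithmic gaps or shown that the dependence on $p$ and $\epsilon$ in Theorem 4 is optimal. With a known input distribution, we only locate the detection exponent in $(1,4/3]$. Our constants are not optimized, and we have not evaluated the test experimentally.

## Appendix A. Lemma supporting Theorem 4

**Lemma 9.** Let $z_1,\dots,z_m$ be i.i.d. in the unit ball, with second moment $\Sigma$, and let $S=\sum_iz_iz_i^\top$. For $\lambda\ge1$, we have $m\Sigma\preceq3(S+\lambda I)$ with probability at least $1-2m^2e^{-\lambda/8}$.

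**Proof.** We use Theorem 4.1 of Tropp (2012). For fixed symmetric $d\times d$ matrices $X_i$ and independent uniform signs $\sigma_i$, it states that
$$\Pr\Big[\lambda_{\max}\Big(\sum_i\sigma_iX_i\Big)\ge t\Big]\le d\exp\Big(-\frac{t^2}{2\|\sum_iX_i^2\|}\Big).$$

Take an independent sample $z_i'$ with $S'=\sum_iz_i'z_i'^\top$. Let $\bar A=2\lambda I+S+S'$ and
$$X_i=\bar A^{-1/2}(z_i'z_i'^\top-z_iz_i^\top)\bar A^{-1/2}.$$
These operators act on a space of dimension at most $2m$. They satisfy $X_i^2\preceq\lambda^{-1}\bar A^{-1/2}(z_iz_i^\top+z_i'z_i'^\top)\bar A^{-1/2}$, so $\|\sum_iX_i^2\|\le1/\lambda$.

Swapping $z_i$ with $z_i'$ negates $X_i$ and preserves $\bar A$. Hence $S'-S\preceq\bar A/2$, that is $S'\preceq2\lambda I+3S$, outside an event $F$ of probability at most $2me^{-\lambda/8}$. Since $S'\preceq mI$ always, averaging over the second sample gives
$$m\Sigma\preceq2\lambda I+3S+m\Pr[F\mid z_1,\dots,z_m]\,I .$$
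By Markov's inequality, the last coefficient exceeds $1$ with probability at most $2m^2e^{-\lambda/8}$. ∎

## Appendix B. Lemma supporting Theorem 7

The proof uses classical facts about $L^1$ approximation and weighted polynomials (see Saff and Totik, 1997). The idea of lowering the complexity of a matrix by allowing very large values on atypical entries was suggested by the work of Alman and Williams (2017).

**Lemma 10.** There are a dimension $k$ and a polynomial $P$, whose coefficients have absolute sum $1$, such that $\mathrm E_vf_u=0$ and the quantities in (4) satisfy $0<\tau<G$.

**Proof.** Fix a degree $\Delta\ge2$. Let $\mu_k$ be the law of $\sqrt k\langle u,v\rangle$, and let $Q_k$ minimize the $L^1(\mu_k)$ norm among monic polynomials of degree $\Delta$. Differentiating in the lower coefficients shows that $\operatorname{sgn}Q_k$ is orthogonal to all polynomials of lower degree. In particular, it has mean zero.

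The density of $\mu_k$ converges locally uniformly to the standard Gaussian density and is $O(e^{-t^2/4})$ uniformly in $k\ge6$. So the coefficients of $Q_k$ are bounded. Along a subsequence, $Q_k$ converges to a monic minimizer $Q$ of the Gaussian $L^1$ norm $\|\cdot\|_1$. Both $\int|Q_k|\,d\mu_k$ and $\int\log|Q_k|\,d\mu_k$ converge to their Gaussian counterparts. For the latter, factor $Q_k$ and use that $\log|t-\zeta|$ is uniformly integrable for bounded $\zeta$.

Let $P(t)=Q_k(\sqrt k\,t)/Z_k$, where $Z_k\sim k^{\Delta/2}$ normalizes the coefficients. Then $k^{\Delta/2}G\to\exp\mathrm E\log|Q|$, with the expectation under $N(0,1)$.

Let $a_j$ be the coefficients of $\operatorname{sgn}Q_k$ in the orthonormal polynomials of $\mu_k$. Let $d_j$ be the dimension of the spherical harmonics of degree $j$. It increases with $j$, and $d_j\sim k^j/j!$ for fixed $j$. By the Funk–Hecke formula, the operator with kernel $f_u(v)$ has eigenvalues $a_j/\sqrt{d_j}$, with multiplicities $d_j$. Hence
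$$0<\tau^2=\sum_{j\ge\Delta}\frac{a_j^4}{d_j}\le\frac{a_\Delta^4}{d_\Delta}+\frac1{d_{\Delta+1}} .$$
The leading coefficient of the orthonormal polynomial of degree $\Delta$ tends to $1/\sqrt{\Delta!}$, so $a_\Delta\to\|Q\|_1/\sqrt{\Delta!}$. Along the subsequence, therefore,
$$\limsup_k\frac\tau G\le\frac{\|Q\|_1^2}{\sqrt{\Delta!}\,\exp\mathrm E\log|Q|}. \tag{6}$$
It remains to show that this is below $1$ for large $\Delta$.

Put $\Lambda=(\Delta/2e)^{\Delta/2}$ and $F(t)=|Q(t)|e^{-t^2/2}/\Lambda$. The physicists' Hermite polynomial $H_\Delta$ has leading coefficient $2^\Delta$. The function $\psi=H_\Delta e^{-t^2/2}/(2^\Delta\Delta!\sqrt\pi)^{1/2}$ satisfies $\int(1+t^2)\psi^2=\Delta+3/2$, so $\int|\psi|\le\sqrt{\pi(\Delta+3/2)}$ by Cauchy–Schwarz. Comparing $Q$ with $2^{-\Delta}H_\Delta$ gives
$$\int F\,dt=O(\Delta),\qquad\|Q\|_1=O(\Delta\Lambda).$$

Let $\eta$ be the arcsine law on $[-a,a]$, where $a=\sqrt{2\Delta}$. It satisfies $\int t^2d\eta=\Delta$ and $\int\log|t-\zeta|\,d\eta\ge\log(a/2)$ for every complex $\zeta$. Thus $\int\log F\,d\eta\ge0$.

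The density of $\eta$ has $L^{3/2}$ norm $O(1)$. Jensen's and Hölder's inequalities then give
$$\int(\log F)_-\,d\eta\le\int(\log F)_+\,d\eta\le3\log\Big(1+\int F^{1/3}d\eta\Big)=O(\log\Delta).$$
That density is at least $1/(\pi a)$ on $[-a,a]$. So this interval contributes $O(\sqrt\Delta\log\Delta)$ to the Gaussian expectation of $(\log F)_-$.

Outside the interval the Gaussian density is at most $e^{-\Delta}$. With $\zeta_j$ the roots of $Q$, we have
$$(\log F)_-\le\sum_j(\log|t-\zeta_j|)_-+t^2/2+|\log\Lambda|,$$
so this region contributes $o(1)$. It follows that $\mathrm E\log|Q|\ge\log\Lambda-O(\sqrt\Delta\log\Delta)$.

Since $\sqrt{\Delta!}\ge2^{\Delta/2}\Lambda$, the right side of (6) is at most $2^{-\Delta/2}e^{O(\sqrt\Delta\log\Delta)}$. Choose $\Delta$ large, and then $k$ large. ∎

## Appendix C. Lemma supporting Theorem 8

**Lemma 11.** For $M\ge32$ and an integer $L\ge1$, there are laws $\nu_1,\nu_2$ on $[-ML,ML]$ whose first $2L$ moments agree and whose second moment lies in $[1,5/4]$. Under $\nu_1$, $\mathrm E|V|\le2/\sqrt M$. Under $\nu_2$, $|V|\ge1$ and $\mathrm E[V^2\mathbf 1_{|V|>1}]\le7/M$.

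**Proof.** Let $s_j=M^2j^2$ for $j=1,\dots,L$. By Lagrange interpolation at $0,M,s_1,\dots,s_L$, every polynomial $f$ of degree at most $L+1$ satisfies
$$f(1)=b_0f(0)+b_1f(M)+\sum_jc_jf(s_j),$$
with $b_0,b_1>0$. The other coefficients satisfy
$$|c_j|=\frac{M-1}{s_j(s_j-M)}\prod_{i\ne j}\frac{s_i-1}{|s_i-s_j|}\le\frac{2M}{s_j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{4M}{s_j^2}.$$
Hence $\sum_j|c_j|s_j\le7/M$.

The positive measures
$$b_0\delta_0+b_1\delta_M+\sum_j(c_j)_+\delta_{s_j}\qquad\text{and}\qquad\delta_1+\sum_j(c_j)_-\delta_{s_j}$$
have the same total mass, which is at least $1$, and the same first $L+1$ moments. Normalize them, and let $\nu_1,\nu_2$ be the laws of their square roots multiplied by a uniform sign.

The claims about the support, the moments and $\nu_2$ follow directly. Under $\nu_1$ every nonzero value has $|V|\ge\sqrt M$, so $\mathrm E|V|\le\mathrm EV^2/\sqrt M\le2/\sqrt M$. ∎

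## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- K. Balasubramanian, T. Li and M. Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. *JMLR*, 2021.
- M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. *FOCS*, 2012.
- M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. *ICML*, 2006.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- T. Batu, L. Fortnow, R. Rubinfeld, W. Smith and P. White. Testing closeness of discrete distributions. *JACM*, 2013.
- E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- X. Chen, A. De, R. Servedio and L.-Y. Tan. Boolean function monotonicity testing requires (almost) $n^{1/2}$ non-adaptive queries. *STOC*, 2015.
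- X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel and R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
- X. Chen and S. Patel. Distribution-free testing for halfspaces (almost) requires PAC learning. *SODA*, 2022.
- K. Chwialkowski, A. Ramdas, D. Sejdinovic and A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NIPS*, 2015.
- C. Cortes, M. Mohri and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *JMLR*, 2012.
- N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. *NIPS*, 2001.
- I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 1941.
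- A. Gretton, O. Bousquet, A. Smola and B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*, 2005.
- O. Hagrass, B. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. *Annals of Statistics*, 2024.
- Z. Harchaoui, F. Bach and E. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. *NIPS*, 2007.
- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.
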